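\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Global Maximum Principle for Stackelberg Stochastic Differential Games with Informative Noisy Observations under Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper studies a nonlinear Stackelberg stochastic differential game in which the leader has full information and the follower sees only a noisy observation, whose bounded drift may depend on the state and on both controls. Zheng and Shi derived a maximum principle for the leader under an assumption that makes the observation independent of the state noise. We remove that assumption. We assume smooth coefficients, quadratic growth of the follower's cost away from his equilibrium control and, if his control domain is unbounded, a moment bound on his responses. We prove that the leader's optimal control is then a \emph{global} minimizer of a Lagrangian, which is the cost of an ordinary fully observed control problem. The leader's control domain is an arbitrary Borel set, the response need not be differentiable, and the adjoint processes are shown to exist. Pointwise maximum conditions follow when the leader's domain is convex or the diffusion is free of her control. We also give a verification theorem. Its condition is necessary as well when the control domains are bounded and the follower's problem satisfies a uniform convexity condition. A linear-quadratic example shows that the earlier adjoint equations do not extend to informative observations.

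\section{Introduction}

In a Stackelberg game the leader commits to a control and the follower answers optimally. The usual route to the leader's optimality conditions is to add the follower's adjoint equations to the state, and then to apply a maximum principle for \emph{forward-backward stochastic differential equations} (FBSDEs). See Yong \cite{Yong02} and Bensoussan et al.\ \cite{BCS15} for complete information, and Shi et al.\ \cite{SWX16} for asymmetric information given by fixed filtrations. A further effect appears when the follower filters a noisy observation: the leader's control changes what he believes.

Li et al.\ \cite{LFCM19} considered players who share one observation. Zheng and Shi \cite{ZS20} introduced the nonlinear game with a fully informed leader and a partially observing follower. Their maximum principle for the leader \cite[Theorem 3.3]{ZS20} is a first-order condition on a convex domain. It presupposes that the response is a differentiable function of certain filters and that the coupled adjoint system is solvable. Its derivation also assumes that the Girsanov density is adapted to the observation \cite[Remark 3.1]{ZS20}. In that case the observation stays independent of the state noise after the change of measure, so the follower learns nothing about that noise. Their verification theorem \cite[Theorem 3.4]{ZS20} is restricted to a deterministic observation drift, and they leave the general case open.

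The later work known to us on partially observed Stackelberg games concerns linear systems with quadratic or mean-variance costs \cite{ZS20b,LMFZ22,LHSZ24,LS26}. For a single controller, Buckdahn et al.\ \cite{BLM17} proved a maximum principle for forward dynamics depending on the law of the controlled filter. For nonlinear games with several followers, Li et al.\ \cite{LZZ26} reduced a robust leader's problem to a zero-sum game by penalization. None of these covers the nonlinear model of \cite{ZS20} with an informative observation. We treat that model under the regularity conditions (A1) and (A2) below, which include a bounded observation drift $h(t,x,u_1,u_2)$. The contributions are as follows.

(1) Under the quadratic growth and moment condition (A3), the leader's optimal control minimizes a Lagrangian over \emph{all} her admissible controls (Theorem \ref{thm:main}). Both controls may enter the diffusion and the observation. We do not assume adaptedness of the density, convexity of the leader's data, differentiability of the response, or solvability of the adjoint system. Condition (A3) does not appear in \cite{ZS20}. It takes the place of those assumptions, and uniqueness of the response would not suffice (Remark \ref{rem:growth}).

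(2) We deduce a pointwise variational inequality when the leader's domain is convex and the data are differentiable in her control. When her control does not enter the diffusion, we deduce that she minimizes the Hamiltonian over an arbitrary domain. The adjoint equations contain a term that is absent from \cite{ZS20}, and without it the maximum condition is false (Section 4).

(3) We prove a verification theorem of dual type for general $h$ (Theorem \ref{thm:ver}). It is necessary and sufficient when the domains are bounded and the follower's problem satisfies the convexity condition (C). Theorem \ref{thm:fol} gives conditions on the coefficients that imply (C), (A3) and the existence of responses.

The main idea is that the leader can toss a private coin, using the noise that the follower does not see. She can therefore vary her control by switching, with small probability, to any other control. Several ingredients have predecessors. Commitment to mixed strategies linearizes the leader's problem in finite games \cite{CS06}. Multipliers on the receiver's first-order condition are used in static persuasion \cite{KCW23}, which is the closest analogue of our Lagrangian. Informed players randomize in zero-sum differential games \cite{CR09}. Approximate purification goes back to \cite{AKRRW83}, and early Brownian increments serve as a randomizing device in \cite{DPT22}. Stability of minimizers under quadratic growth is classical \cite{BS00}.

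Section 2 formulates the game. Section 3 contains the maximum principle and the verification theorem. Section 4 solves a \emph{linear-quadratic} (LQ) example, and Section 5 concludes.

\section{Problem formulation}

Fix $T>0$. Let $(W,Y)$ be the canonical Brownian motion in $\R^{d_1}\times\R^{d_2}$, with $d_1\ge1$, on the Wiener space $(\Omega,\F,\PP)$. Let $\F_t$ and $\F^Y_t$ be the augmented filtrations of $(W,Y)$ and of $Y$. Adapted processes are taken progressively measurable, and ``a.e.'' refers to $dt\times d\PP$.

Let $U_1\subseteq\R^{m_1}$ be nonempty, closed and convex, and let $U_2\subseteq\R^{m_2}$ be any nonempty Borel set. The follower's admissible set $\U_1$ consists of the $\F^Y_t$-adapted $U_1$-valued processes with $\sup_t\E|u_1(t)|^r<\infty$ for every $r\geq1$. The leader's set $\U_2$ is defined in the same way with $\F_t$ and $U_2$. For $u=(u_1,u_2)$, the state and the density solve
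\begin{equation}\label{state}
\left\{\begin{aligned}
dx&=b(t,x,u_1,u_2)dt+\sigma(t,x,u_1,u_2)dW,& x(0)&=x_0\in\R^n,\\
dZ&=Z\,h(t,x,u_1,u_2)^\top dY,& Z(0)&=1.
\end{aligned}\right.
\end{equation}
Put $d\PP^u=Z(T)d\PP$ and $W^u=Y-\int_0^\cdot h\,dt$. Then $(W,W^u)$ is a Brownian motion under $\PP^u$, and the observation satisfies $dY=h\,dt+dW^u$. The costs are
\[
J_i(u)=\E^u\Big[\int_0^Tl_i(t,x,u_1,u_2)dt+G_i(x(T))\Big],\qquad i=1,2.
\]

Write $z=(x,u_1)$ and $y=(x,u_1,u_2)$. The coefficients are Borel functions on $[0,T]\times\R^n\times\R^{m_1}\times U_2$. The following hypotheses are in force throughout, with constants uniform in $t$.

\smallskip
{\bf(A1)} The functions $b,\sigma,h$ are Lipschitz in $y$, with $|b|+|\sigma|\le C(1+|y|)$ and $|h|\le C$. For $f=l_i,G_i$ we have $|f(y)|\le C(1+|y|^2)$ and $|f(y)-f(y')|\le C(1+|y|+|y'|)|y-y'|$.

{\bf(A2)} The functions $b,\sigma,h,l_i,G_i$ are $C^2$ in $z$, and their first derivatives in $z$ are Lipschitz in $y$.

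\smallskip
{\bf Problem of the follower.} Given $u_2\in\U_2$, minimize $J_1(\cdot,u_2)$ over $\U_1$. A \emph{response map} $R:\U_2\to\U_1$ is any selection of minimizers.

{\bf Problem of the leader.} Given a response map $R$, minimize $J_2(R(u_2),u_2)$ over $\U_2$.

\smallskip
If $\bar u_2$ solves the leader's problem and $\bar u_1=R(\bar u_2)$, then $\bar u=(\bar u_1,\bar u_2)$ is an \emph{open-loop Stackelberg equilibrium}. Call a family of controls \emph{moment-bounded} if $\E\int_0^T|u|^rdt$ is bounded on it for each $r\geq1$. The maximum principle uses the following condition at the equilibrium.

\smallskip
{\bf(A3)} There is $c>0$ such that
\begin{equation}\label{QG}
J_1(u_1,\bar u_2)-J_1(\bar u_1,\bar u_2)\ge c\,\E^{u_1,\bar u_2}\int_0^T|u_1-\bar u_1|^2dt\qquad\text{for all }u_1\in\U_1.
\end{equation}
Moreover, $R$ maps moment-bounded families to moment-bounded families.

\smallskip
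Inequality \eqref{QG} concerns the single control $\bar u_2$. The second requirement is automatic if $U_1$ is bounded.

\section{Maximum principle and verification theorem}

For a process $v$, set $v^*=\sup_t|v(t)|$ and $\|v\|_r=\|(\int_0^T|v|^2dt)^{1/2}\|_{L^r(\PP)}$. Let $\HH^r$ be the space of adapted processes with $\|v\|_r<\infty$. Let $\HH$ be the reflexive space of $\F^Y_t$-adapted $\R^{m_1}$-valued processes in $\HH^{3/2}$, and write $\|\cdot\|=\|\cdot\|_{3/2}$.

A bar denotes evaluation along a reference pair $\bar u$. In particular $\bar\E=\E^{\bar u}$ and $\bar W=W^{\bar u}$. The symbol $\Delta$ denotes the value along $u$ minus the value along $\bar u$. We write $\hat f(t)=\bar\E[\bar f(t)|\F_t^Y]$, taking the optional projection.

\subsection{Adjoint equations and an exact expansion}

In this subsection $\bar u$ is arbitrary, and the follower's controls may take values in all of $\R^{m_1}$. For $\lambda\in\HH$ and a pair $u$, write $\dot f=f_xq+f_{u_1}\lambda$, with the derivatives evaluated along $u$, and let
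\begin{equation}\label{qQ}
dq=\dot b\,dt+\dot\sigma\,dW,\qquad dQ=\dot h^\top dW^u,\qquad q(0)=0,\quad Q(0)=0.
\end{equation}
The \emph{Lagrangian} is
\begin{equation}\label{L}
L_\lambda(u)=\E^u\Big[\int_0^T\big(l_2+\dot l_1+Ql_1\big)dt+\big(G_2+\ip{G_{1x}}{q}+QG_1\big)(T)\Big].
\end{equation}
For fixed $u_1$ and $\lambda$, this is the cost of a fully observed control problem in $u_2$ with forward state $(x,q,Q)$. It contains no filter and no backward equation.

\begin{lemma}\label{lem:est}
Let $u,\bar u$ range over a moment-bounded family. Then $x^*$, $Z(T)$ and $Z(T)^{-1}$ are bounded in every $L^r$, and for $1<r<s<\infty$,
\begin{gather}
\|(\Delta x)^*\|_{L^s}+\|\Delta Z(T)\|_{L^r}+|J_i(u)-J_i(\bar u)|\le C\|\Delta u\|_s,\label{e1}\\
\|q^*+Q^*\|_{L^r}\le C\|\lambda\|_r,\qquad
\|(\Delta q)^*+(\Delta Q)^*\|_{L^r}\le C\big\|(1\wedge|\Delta y|)(|\bar q|+|\lambda|)\big\|_r.\label{e2}
\end{gather}
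Moreover, every adapted process $v$ satisfies
\begin{equation}\label{e3}
\|v\|^2\le C\,\E^u\int_0^T|v|^2dt.
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $x,q,Q$ and their increments are the usual Burkholder--Davis--Gundy and Gronwall estimates. For $\Delta q$ and $\Delta Q$, note that $b_z,\sigma_z,h_z,h$ are bounded and Lipschitz. The moments of $Z^{\pm1}$ are bounded because $h$ is bounded. The remaining bounds follow from $|\Delta Z|\le(Z+\bar Z)|\Delta\log Z|$, (A1) and H\"older's inequality.
\end{proof}

As in \cite{LT95}, the follower's Hamiltonian is $H_1=l_1+\ip pb+\ip k\sigma+\ip Kh$, and his adjoint equations are
\begin{equation}\label{adj1}
\left\{\begin{aligned}
-dP&=\bar l_1dt-\tilde K^\top dW-K^\top d\bar W,& P(T)&=G_1(\bar x(T)),\\
-dp&=\bar H_{1x}dt-k\,dW-\tilde k\,d\bar W,& p(T)&=G_{1x}(\bar x(T)).
\end{aligned}\right.
\end{equation}
We regard Hamiltonians as random functions of $(t,y)$, with the adjoint processes fixed. Put $f_1=H_{1x}+\tilde kh$ and $f_2=l_1+\ip Kh$, and define
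\begin{equation}\label{H2}
\begin{aligned}
H_2&=l_2+\ip\varphi b+\ip\delta\sigma+\ip\beta h+\ip{\bar q}{f_1}+\bar Qf_2+\ip\lambda{H_{1u_1}},\\
\mathcal G(x)&=G_2(x)+\ip{\bar q(T)}{G_{1x}(x)}+\bar Q(T)G_1(x).
\end{aligned}
\end{equation}
The leader's backward adjoint equations are
\begin{equation}\label{adj2}
\left\{\begin{aligned}
-d\alpha&=\big(\bar l_2+\ip\lambda{\bar H_{1u_1}}\big)dt-\tilde\beta^\top dW-\beta^\top d\bar W,& \alpha(T)&=G_2(\bar x(T)),\\
-d\varphi&=\bar H_{2x}dt-\delta\,dW-\tilde\delta\,d\bar W,& \varphi(T)&=\mathcal G_x(\bar x(T)).
\end{aligned}\right.
\end{equation}

We use the following result of \cite{BDHPS03}. Let a backward SDE in a Brownian filtration have a Lipschitz generator $f$ and terminal value $\xi$, with $|\xi|+\int_0^T|f(t,0,0)|dt\in L^r$ for some $r>1$. Then it has a unique solution whose first component has supremum in $L^r$ and whose martingale integrand lies in $\HH^r$. These norms are bounded by a constant times the $L^r$ norm of the data.

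After substituting $d\bar W=dY-\bar h\,dt$, the four equations \eqref{adj1}, \eqref{adj2} are linear with bounded coefficients and can be solved in the order written. Set
\[
\Xi_1=1+|\bar y|+|p|+|k|+|\tilde k|+|K|,\qquad
\Xi_2=|\varphi|+|\delta|+|\tilde\delta|+|\beta|+\Xi_1(1+|\bar q|+|\bar Q|),
\]
and $\Xi=\Xi_2+\Xi_1|\lambda|$. Then $\Xi_1\in\HH^r$ for all $r$. For $r<3/2$ we have $\Xi_2\in\HH^r$ and $\int_0^T\Xi\,dt\in L^r$. If $\lambda$ is bounded, then $\Xi\in\HH^r$ for all $r$. By (A1) and (A2),
\begin{equation}\label{dom}
\begin{gathered}
|\Delta f_1|+|\Delta f_2|\le C(\Xi_1+|\Delta y|)|\Delta y|,\\
|H_2(y)-H_2(y')|\le C\,\Xi\,(1+|y-\bar y|+|y'-\bar y|)\,|y-y'|.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:id}
For every $\lambda\in\HH$ we have $L_\lambda(\bar u)=J_2(\bar u)+\bar\E\int_0^T\ip\lambda{\bar H_{1u_1}}dt$, and for every $u$,
\begin{equation}\label{id}
\begin{aligned}
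L_\lambda(u)-L_\lambda(\bar u)
={}&\E^u\int_0^T\Big[\Delta H_2-\ip{\bar H_{2x}}{\Delta x}+\ip{\Delta q}{\Delta f_1}+\Delta Q\,\Delta f_2+\ip{\tilde\delta\Delta h}{\Delta x}\Big]dt\\
&+\E^u\Big[\big(\Delta\mathcal G-\ip{\bar{\mathcal G}_x}{\Delta x}+\ip{\Delta q}{\Delta G_{1x}}+\Delta Q\,\Delta G_1\big)(T)\Big].
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Theta=\alpha+\ip\varphi{\Delta x}+\ip pq+PQ$. Since $d\bar W=dW^u+\Delta h\,dt$, the four summands have the following drifts under $\PP^u$:
\[
\begin{aligned}
&-\bar l_2-\ip\lambda{\bar H_{1u_1}}+\ip\beta{\Delta h},
&\quad&\ip{\tilde\delta\Delta h-\bar H_{2x}}{\Delta x}+\ip\varphi{\Delta b}+\ip\delta{\Delta\sigma},\\
&\ip{\tilde k\Delta h-\bar H_{1x}}q+\ip p{\dot b}+\ip k{\dot\sigma},
&&Q\big(\ip K{\Delta h}-\bar l_1\big)+\ip K{\dot h}.
\end{aligned}
\]
Add the running cost in \eqref{L}, and use
\[
\dot l_1+\ip p{\dot b}+\ip k{\dot\sigma}+\ip K{\dot h}=\ip{H_{1x}}q+\ip{H_{1u_1}}\lambda.
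\]
The sum is the integrand in \eqref{id}. The terminal cost in \eqref{L} minus $\Theta(T)$ is the terminal term in \eqref{id}. The stochastic integrands lie in $\HH^r$ for some $r>1$, so the stochastic integrals are $\PP^u$-martingales. Hence the right side of \eqref{id} equals $L_\lambda(u)-\alpha(0)$. Taking $u=\bar u$ gives $L_\lambda(\bar u)=\alpha(0)$, and both assertions follow.
\end{proof}

If $\lambda=0$ and $(l_2,G_2)$ is replaced by $(l_1,G_1)$, then $q=0$, $Q=0$ and \eqref{adj2} becomes \eqref{adj1}. Thus
\begin{equation}\label{id1}
J_1(u)-J_1(\bar u)=\E^u\Big[\int_0^T\!\big(\Delta H_1-\ip{\bar H_{1x}}{\Delta x}+\ip{\tilde k\Delta h}{\Delta x}\big)dt+\big(\Delta G_1-\ip{\bar G_{1x}}{\Delta x}\big)(T)\Big].
\end{equation}

We call a functional $F$ of $u_1$ \emph{differentiable at $\bar u_1$} if there is $F'\in\HH^*$ such that $F(u_1)=F(\bar u_1)+F'[\Delta u_1]+o(\|\Delta u_1\|)$ within every moment-bounded family.

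\begin{lemma}\label{lem:diff}
{\rm(a)} For bounded $\lambda\in\HH$, the functional $L_\lambda(\cdot,\bar u_2)$ is differentiable at $\bar u_1$, with derivative $v\mapsto\bar\E\int_0^T\ip{\bar H_{2u_1}}vdt$.

{\rm(b)} Each $J_i(\cdot,\bar u_2)$ has a derivative $J_i'(\bar u)$ at $\bar u_1$, and
\begin{equation}\label{LJ}
J_1'(\bar u)[v]=\bar\E\int_0^T\ip{\hat H_{1u_1}}vdt,\qquad L_\lambda(\bar u)=J_2(\bar u)+J_1'(\bar u)[\lambda]\qquad(v,\lambda\in\HH).
\end{equation}
The map $u_1\mapsto J_1'(u_1,\bar u_2)\in\HH^*$ is continuous on moment-bounded families.

{\rm(c)} For bounded $\zeta\in\HH$, the functional $J_1'(\cdot,\bar u_2)[\zeta]$ has a derivative $S_\zeta$ at $\bar u_1$. For every $\lambda\in\HH$, with $H_2$ formed from this $\lambda$,
\begin{equation}\label{sym}
J_2'(\bar u)[\zeta]+S_\zeta[\lambda]=\bar\E\int_0^T\ip{\bar H_{2u_1}}\zeta dt.
\end{equation}
\end{lemma}

\begin{proof}
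(a) Let $u=(u_1,\bar u_2)$, with $\|\Delta u_1\|\to0$ in a moment-bounded family. By interpolation, $\|\Delta u_1\|_r\to0$ for all $r$. Hence $(\Delta x)^*$, $(\Delta q)^*$, $(\Delta Q)^*$ and $\Delta Z(T)$ tend to $0$ in every $L^r$. Write
\[
\Delta H_2-\ip{\bar H_{2x}}{\Delta x}=\ip{\bar H_{2u_1}}{\Delta u_1}+\ip\rho{\Delta z},\qquad
\rho=\int_0^1\big[H_{2z}(\bar y+s\Delta y)-\bar H_{2z}\big]ds.
\]
Then $\rho\to0$ in measure and $|\rho|\le C\Xi+C(1+|\bar Q|)|\Delta y|$, so $\|\rho\|_r\to0$ for all $r$. The Taylor remainder of $\mathcal G$ is treated in the same way.

By \eqref{dom} and the Cauchy--Schwarz inequality in time, every term of \eqref{id} other than $\int_0^T\ip{\bar H_{2u_1}}{\Delta u_1}dt$ is therefore bounded by
\[
\xi\cdot\Big(\Big(\int_0^T|\Delta u_1|^2dt\Big)^{1/2}+(\Delta x)^*\Big),\qquad\text{where }\xi\to0\text{ in every }L^r.
\]
So is the error made by replacing $Z(T)$ with $\bar Z(T)$ in the remaining term. H\"older's inequality and \eqref{e1} give (a).

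(b) Apply (a) with $\lambda=0$ to either cost, and use Lemma \ref{lem:id}. For continuity, subtract the equations \eqref{adj1} for $u$ and for $\bar u$. The estimate of \cite{BDHPS03}, applied first to the equation for $P$ and then to that for $p$, shows that the adjoint processes converge with all moments. By dominated convergence $H_{1u_1}$ then converges in every $\HH^r$. Since $Z(T)$ converges in every $L^r$, the derivatives converge in $\HH^*$.

(c) We have $J_1'[\zeta]=L_\zeta-J_2$, which is differentiable by (a). Let $\lambda$ be bounded. Both partial derivatives of $(s,s')\mapsto J_1(\bar u_1+s\zeta+s'\lambda,\bar u_2)$ are differentiable at the origin, so $S_\zeta[\lambda]=S_\lambda[\zeta]$ by Young's theorem on mixed derivatives. Now \eqref{sym} is (a). Both sides of \eqref{sym} are affine and continuous in $\lambda\in\HH$, by \eqref{e2} and \cite{BDHPS03}. The general case follows by density.
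\end{proof}

\subsection{The problem of the follower}

Let $\mathcal T(a)$ be the closure of $\R_+(U_1-a)$, that is, the tangent cone to $U_1$ at $a$. If $\bar u_1$ is optimal against $\bar u_2$, then $J_1'(\bar u)[v_1-\bar u_1]\ge0$ for all $v_1\in\U_1$. By \eqref{LJ} and localization, we recover the known condition \cite{LT95}
\begin{equation}\label{foc}
\ip{\hat H_{1u_1}(t)}e\ge0\qquad\text{for all }e\in\mathcal T(\bar u_1(t)),\quad\text{a.e.}
\end{equation}
The next condition is not needed for the maximum principle. We use it to check (A3) and to prove the converse part of the verification theorem.

\smallskip
{\bf(C)} There is $c>0$ such that, for all admissible pairs $\bar u$ and $u=(u_1,\bar u_2)$,
\[
J_1(u)-J_1(\bar u)\ge\E^u\int_0^T\big[\ip{\hat H_{1u_1}}{\Delta u_1}+c|\Delta u_1|^2\big]dt.
\]

When $Z$ does not depend on $u_1$, this is ordinary strong convexity. For instance, it holds on any horizon if $h=h(t,u_2)$, the functions $b,\sigma$ are affine in $z$, and $l_1-c|u_1|^2$ and $G_1$ are convex in $z$. Part (ii) below allows the follower to influence his own observation. Define
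\[
g(u)=\sup_{v_1\in\U_1}J_1'(u)[u_1-v_1]\ge0.
\]

\begin{theorem}\label{thm:fol}
Let {\rm(A1)} and {\rm(A2)} hold, and let $U_1,U_2$ be bounded.

{\rm(i)} Under {\rm(C)}, each $u_2\in\U_2$ has a unique optimal response $R(u_2)$, condition {\rm(A3)} holds at every pair $(R(u_2),u_2)$, and
\begin{equation}\label{eb}
\|u_1-R(u_2)\|\le C\,g(u_1,u_2)^{1/4}\qquad\text{on }\U_1\times\U_2.
\end{equation}

{\rm(ii)} Suppose that $\sigma$ and $h$ do not depend on $u_1$. Suppose that, for $u_1\in U_1$, we have $b_{u_1u_1}=0$, $l_{1u_1u_1}\ge\kappa I$ with $\kappa>0$, and $l_1,l_{1z},G_1,G_{1x}$ are bounded. Then {\rm(C)} holds whenever $\eta:=\sqrt T\sup|b_{u_1}|\le\eta_0$. Here $\eta_0>0$ depends only on $\kappa$, these bounds, the dimensions, the constants in {\rm(A1)} and {\rm(A2)}, and an upper bound for $T$.
\end{theorem}

\begin{proof}
(i) All constants are uniform in the controls. Put $\Gamma=\int_0^T\max_{a\in U_1}\ip{\hat H_{1u_1}}{\bar u_1-a}dt\ge0$. Then $\bar\E\Gamma^2\le C$, and $g(\bar u)=\bar\E\Gamma$ by measurable selection. The Cauchy--Schwarz inequality gives
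\[
\E^u\Gamma\le(\bar\E\Gamma)^{1/2}\big(\bar\E[(Z(T)/\bar Z(T))^2\Gamma]\big)^{1/2}\le Cg(\bar u)^{1/2}.
\]
So (C) and \eqref{e3} yield, for $u=(u_1,\bar u_2)$ and some $c'>0$,
\begin{equation}\label{cauchy}
c'\|\Delta u_1\|^2\le J_1(u)-J_1(\bar u)+Cg(\bar u)^{1/2}.
\end{equation}

Next take $u_1=\bar u_1+s(v_1-\bar u_1)$ with $s\in[0,1]$. Then $(\Delta y)^*$ and $\Delta Z(T)$ are $O(s)$ in every $L^r$, and $|H_{1zz}|\le C\Xi_1$. Hence \eqref{id1} gives $J_1(u)\le J_1(\bar u)+sJ_1'(\bar u)[v_1-\bar u_1]+Cs^2$, and therefore
\[
s\,g(\bar u)\le J_1(\bar u)-\inf J_1(\cdot,\bar u_2)+Cs^2.
\]
Thus $g\to0$ along any minimizing sequence. By \eqref{cauchy} the sequence is Cauchy in $\HH$, and by \eqref{e1} its limit is optimal. At an optimum, (C) and \eqref{foc} give \eqref{QG}, and hence uniqueness. Taking $u_1=R(\bar u_2)$ in \eqref{cauchy} gives \eqref{eb}.

(ii) Let $u=(u_1,\bar u_2)$, $D=\E^u\int_0^T|\Delta u_1|^2dt$ and $A(t)=\sup_{s\le t}|\Delta x(s)|^2$. Since $u_1$ enters only the drift, $\E^uA(T)\le C\eta^2D$.

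Under $\PP^u$, the equations \eqref{adj1} are still linear with bounded coefficients. The conditional $L^2$ estimate for the first gives $\E^u[\int_t^T|K|^2ds|\F_t]\le C$. The same estimate for the second then gives
\[
|p(t)|^2+\E^u\Big[\int_t^Tm^2ds\Big|\F_t\Big]\le C,\qquad m:=1+|k|+|\tilde k|+|K|.
\]
Consequently
\[
\E^u\int_0^Tm|\Delta x|^2dt\le\E^u\int_0^T\Big(\int_t^Tm^2ds\Big)dA(t)\le C\eta^2D.
\]
Since $H_{1xu_1}$ is bounded and $H_{1u_1u_1}\ge\kappa I$, Taylor's formula gives
\[
\Delta H_1-\ip{\bar H_{1x}}{\Delta x}\ge\ip{\bar H_{1u_1}}{\Delta u_1}+\tfrac\kappa2|\Delta u_1|^2-C|\Delta x||\Delta u_1|-Cm|\Delta x|^2.
\]
Also $|\Delta h|\le C|\Delta x|$. So \eqref{id1} implies
\[
J_1(u)-J_1(\bar u)\ge\E^u\int_0^T\ip{\bar H_{1u_1}}{\Delta u_1}dt+\big(\tfrac\kappa2-C\eta-C\eta^2\big)D.
\]
The variable $\xi=\bar H_{1u_1}(t)$ is bounded. Pinsker's inequality for the conditional laws and the chain rule for relative entropy give
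\[
\E^u\big|\E^u[\xi|\F^Y_t]-\bar\E[\xi|\F^Y_t]\big|^2\le C\,\mathrm{Ent}(\PP^u|\bar\PP)=\frac C2\,\E^u\int_0^T|\Delta h|^2ds\le C\eta^2D.
\]
Since $\Delta u_1$ is $\F^Y_t$-adapted, replacing $\bar H_{1u_1}$ by $\hat H_{1u_1}$ costs at most $C\eta D$. For small $\eta$ we obtain (C) with $c=\kappa/4$.
\end{proof}

\subsection{The problem of the leader}

We first show that admissible controls of the leader can imitate a private lottery, uniformly in the follower's control.

\begin{lemma}\label{lem:mix}
Let $u_2^0,\dots,u_2^N\in\U_2$, and let $\pi_0,\dots,\pi_N\ge0$ have sum $1$. There are controls $u_2^\tau\in\U_2$, $0<\tau<T$, with $|u_2^\tau|\le\sum_j|u_2^j|$, such that for every moment-bounded $\mathcal B\subseteq\U_1$,
\[
\lim_{\tau\to0}\ \sup_{u_1\in\mathcal B}\Big|J_i(u_1,u_2^\tau)-\sum_j\pi_jJ_i(u_1,u_2^j)\Big|=0,\qquad i=1,2.
\]
The same holds with $L_\lambda$ in place of $J_i$, uniformly over the $\lambda\in\HH$ bounded by a given constant.
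\end{lemma}

\begin{proof}
Choose a partition $A_0,\dots,A_N\in\sigma(W(\tau))$ with $\PP(A_j)=\pi_j$. Let $\check u^j$ equal $u_2^0$ on $[0,\tau]$ and $u_2^j$ on $(\tau,T]$. Then $u_2^\tau=\sum_j1_{A_j}\check u^j$ is admissible. Write $\mathsf C(u)=Z(T)\big(\int_0^Tl_i\,dt+G_i(x(T))\big)$. Since $A_j\in\F_\tau$, pathwise uniqueness gives
\begin{equation}\label{m1}
J_i(u_1,u_2^\tau)=\sum_j\E\big[1_{A_j}\mathsf C(u_1,\check u^j)\big].
\end{equation}

Enlarge the space by an independent Brownian motion $W'$, and put
\[
\tilde W(t)=W'(t\wedge\tau)+W(t)-W(t\wedge\tau).
\]
Let $\tilde u^j$, $\tilde x^j$ and $\tilde{\mathsf C}^j$ be the leader's control, the state and the variable $\mathsf C$ of the pair $(u_1,u_2^j)$, evaluated at $(\tilde W,Y)$ in place of $(W,Y)$. \emph{This substitution leaves $u_1$ unchanged}, because $u_1$ depends only on $Y$. The pair $(\tilde W,Y)$ has the law of $(W,Y)$ and is independent of $A_j$. Hence
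\begin{equation}\label{m2}
\sum_j\pi_jJ_i(u_1,u_2^j)=\sum_j\E\big[1_{A_j}\tilde{\mathsf C}^j\big].
\end{equation}

The substitution is an isometry for each norm $L^r(dt\times d\PP)$. As $\tau\to0$ it converges to the identity on bounded continuous functions of $(t,W,Y)$, which are dense. Thus $\tilde u^j-\check u^j\to0$ in all these spaces, and this convergence does not involve $u_1$.

Let $\check x^j$ be the state of $(u_1,\check u^j)$. On $[0,\tau]$, the suprema of $|\check x^j-x_0|$ and $|\tilde x^j-x_0|$ are $O(\tau^{1/4})$ in every $L^r$, uniformly on $\mathcal B$. After $\tau$ the two equations have the same noise and the same $u_1$. By Gronwall's lemma, $(\check x^j-\tilde x^j)^*\to0$ in every $L^r$, uniformly on $\mathcal B$. The two densities are driven by the same $Y$. As in \eqref{e1}, it follows that $\mathsf C(u_1,\check u^j)-\tilde{\mathsf C}^j\to0$ in $L^1$, uniformly on $\mathcal B$. Comparing \eqref{m1} with \eqref{m2} proves the first claim.

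The substitution also leaves $\lambda$ unchanged. By (A2), the same comparison applies to $q$, $Q$ and the cost in \eqref{L}.
\end{proof}

To handle constraints on the follower, call $V\in C_c^2(\R^{m_1};\R^{m_1})$ a \emph{tangent field} if $\pm V(a)\in\mathcal T(a)$ for all $a\in U_1$. These fields form a linear space, which contains every $C^2_c$ field supported in the interior of $U_1$. By Nagumo's theorem, their flows preserve $U_1$ in both time directions.

We also use the Kneser--Fan minimax theorem \cite{Fan53}. If $A$ is a weakly compact convex subset of a Banach space, $B$ is a convex set, and $f:A\times B\to\R$ is affine in each variable and continuous in the first, then $\max_A\inf_Bf=\inf_B\max_Af$.

\begin{theorem}[Global maximum principle]\label{thm:main}
Let {\rm(A1)} and {\rm(A2)} hold, and let $\bar u$ be an open-loop Stackelberg equilibrium satisfying {\rm(A3)}. There is an $\F_t^Y$-adapted process $\lambda$, with $\bar\E\int_0^T|\lambda|^2dt<\infty$, such that the following hold with the corresponding solutions of \eqref{qQ}, \eqref{adj1} and \eqref{adj2}.

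{\rm(i)} The leader's control is a global minimizer of the Lagrangian:
\begin{equation}\label{global}
J_2(\bar u)=L_\lambda(\bar u_1,\bar u_2)=\min_{u_2\in\U_2}L_\lambda(\bar u_1,u_2).
\end{equation}

{\rm(ii)} We have $-\lambda\in\mathcal T(\bar u_1)$ and $\ip{\hat H_{1u_1}}\lambda=0$ a.e. For every tangent field $V$,
\begin{equation}\label{mult}
\ip{\hat H_{2u_1}}{V(\bar u_1)}+\ip{\hat H_{1u_1}}{\nabla V(\bar u_1)\lambda}=0\qquad\text{a.e.}
\end{equation}
In particular, $\hat H_{2u_1}=0$ a.e.\ on the set where $\bar u_1$ is interior to $U_1$.

{\rm(iii)} Suppose that $U_2$ is convex, that {\rm(A1)} and {\rm(A2)} hold for all $u_2\in\R^{m_2}$, and that the coefficients and their first $z$-derivatives are $C^1$ in $y$. Then
\[
\ip{\bar H_{2u_2}(t)}{a-\bar u_2(t)}\ge0\qquad\text{for all }a\in U_2,\quad\text{a.e.}
\]

{\rm(iv)} If $\sigma$ does not depend on $u_2$, then, with no convexity of $U_2$,
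\[
H_2(t,\bar x(t),\bar u_1(t),\bar u_2(t))=\min_{a\in U_2}H_2(t,\bar x(t),\bar u_1(t),a)\qquad\text{a.e.}
\]
\end{theorem}

\begin{proof}
Let $\mathcal X$ be the Hilbert space of $\F^Y_t$-adapted $\R^{m_1}$-valued processes with $|v|_{\mathcal X}^2=\bar\E\int_0^T|v|^2dt<\infty$. It embeds continuously in $\HH$ by \eqref{e3}. Put $F_i=J_i(\cdot,\bar u_2)$. A prime on a functional of $u_1$ denotes its derivative at $\bar u_1$. Define the closed convex cone
\[
\mathcal C=\{e\in\mathcal X:\ e\in\mathcal T(\bar u_1)\text{ a.e.},\ F_1'[e]=0\}.
\]

\emph{Step 1: Variations.} Let $\mu$ be a nonnegative measure on $\U_2$ with finite support. Denote its atoms by $u_2^j$, their masses by $\mu_j$, and the total mass by $|\mu|$. Put $M_i=\sum_j\mu_jJ_i(\cdot,u_2^j)$.

Let $\mathsf V(t,a)=\sum_k\eta_k(t)V_k(a)$ be a finite sum, with $V_k$ tangent fields and $\eta_k$ bounded, real and $\F_t^Y$-adapted. For each $(t,\omega)$, let $\Psi_s$ be the flow of $\mathsf V(t,\cdot)$. It acts pointwise on $\U_1$. Put $\zeta=\mathsf V(\bar u_1)$. For $|s|\le1$,
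\begin{equation}\label{flow}
|\Psi_sa-a|\le C|s|,\qquad|\Psi_sa-a-s\zeta|\le C|s|\big(|a-\bar u_1|+|s|\big).
\end{equation}
Set $\Phi(u_1)=J_1'(u_1,\bar u_2)[\mathsf V(u_1)]$. By Lemma \ref{lem:diff}(b), the function $s\mapsto F_1(\Psi_su_1)$ is $C^1$, with derivative $\Phi(\Psi_su_1)$.

The functional $\Phi$ is differentiable at $\bar u_1$, and
\begin{equation}\label{Phi}
\Phi'[v]=S_\zeta[v]+F_1'[\nabla\mathsf V(\bar u_1)v].
\end{equation}
Indeed, split $\mathsf V(u_1)$ into $\zeta$ and $\mathsf V(u_1)-\zeta$. Lemma \ref{lem:diff}(c) handles the first part. By Lemma \ref{lem:diff}(b), the second contributes $F_1'[\mathsf V(u_1)-\zeta]+o(\|\Delta u_1\|)$. Linearizing $\mathsf V$ in this expression costs at most $C\bar\E\int_0^T|\bar H_{1u_1}|(1\wedge|\Delta u_1|)|\Delta u_1|dt=o(\|\Delta u_1\|)$.

\emph{Step 2: The response to a small lottery.} Let $\mathcal B$ consist of the controls $\Psi_sv_1$, where $|s|\le1$ and $v_1=R(u_2)$ for some $u_2\in\U_2$ with $|u_2|\le|\bar u_2|+\sum_j|u_2^j|$. This family contains $\bar u_1$, and it is moment-bounded by (A3).

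For $0<\theta<1$, apply Lemma \ref{lem:mix} to $\bar u_2$ and the $u_2^j$, with weights proportional to $1$ and $\theta\mu_j$. Taking $\tau$ small, we obtain a control $v_2^\theta\in\U_2$ such that
\[
\big|(1+\theta|\mu|)J_i(\cdot,v_2^\theta)-F_i-\theta M_i\big|\le\theta^3\quad\text{on }\mathcal B,\qquad i=1,2.
\]
Let $u_1^\theta=R(v_2^\theta)\in\mathcal B$. Optimality of the follower and of the leader give, respectively,
\begin{align}
(F_1+\theta M_1)(u_1^\theta)&\le(F_1+\theta M_1)(v_1)+2\theta^3\qquad(v_1\in\mathcal B),\label{o1}\\
(F_2+\theta M_2)(u_1^\theta)&\ge(1+\theta|\mu|)F_2(\bar u_1)-\theta^3.\label{o2}
\end{align}
Take $v_1=\bar u_1$ in \eqref{o1}. By \eqref{QG}, \eqref{e1} and \eqref{e3},
\[
\|u_1^\theta-\bar u_1\|^2\le C\theta\|u_1^\theta-\bar u_1\|+C\theta^3,
\]
so $\|u_1^\theta-\bar u_1\|=O(\theta)$.

Put $w^\theta=\Psi_{-\theta}u_1^\theta$ and $e_\theta=(w^\theta-\bar u_1)/\theta$. The $e_\theta$ are bounded in $\HH$, so $e_\theta\rightharpoonup e$ along a sequence $\theta\to0$. The pointwise constraint $e_\theta\in\mathcal T(\bar u_1)$ is closed and convex, so $e$ satisfies it too. By \eqref{flow}, we have in $\HH$, uniformly in $s\in[0,1]$,
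\begin{equation}\label{exp}
\Psi_{s\theta}w^\theta=\bar u_1+\theta(e_\theta+s\zeta)+O(\theta^2),\qquad
\Psi_{s\theta}\bar u_1=\bar u_1+\theta s\zeta+O(\theta^2).
\end{equation}

\emph{Step 3: Two inequalities for $e$.} Put $\ell=M_1'+\Phi'$. Use \eqref{o1} with $v_1=\Psi_\theta\bar u_1$, and then \eqref{exp}:
\begin{equation}\label{key}
\begin{aligned}
F_1(w^\theta)-F_1(\bar u_1)
&=F_1(u_1^\theta)-F_1(\Psi_\theta\bar u_1)-\theta\int_0^1\big[\Phi(\Psi_{s\theta}w^\theta)-\Phi(\Psi_{s\theta}\bar u_1)\big]ds\\
&\le-\theta\big[M_1(u_1^\theta)-M_1(\Psi_\theta\bar u_1)\big]-\theta^2\Phi'[e]+o(\theta^2)\\
&=-\theta^2\ell[e]+o(\theta^2).
\end{aligned}
\end{equation}
The left side is nonnegative. Dividing by $\theta$ therefore gives $F_1'[e]=0$.

The density of $\PP^{w^\theta,\bar u_2}$ tends to $\bar Z(T)$ in every $L^r$. For bounded $v\in\HH$, the inequality $|e_\theta|^2\ge2\ip{e_\theta}v-|v|^2$ thus gives
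\[
\liminf\,\E^{w^\theta,\bar u_2}\int_0^T|e_\theta|^2dt\ge\bar\E\int_0^T\big(2\ip ev-|v|^2\big)dt.
\]
Take $v=e1_{\{|e|\le j\}}$ and let $j\to\infty$. With \eqref{QG} and \eqref{key}, this shows that
\begin{equation}\label{i1}
e\in\mathcal C,\qquad c|e|_{\mathcal X}^2\le-\ell[e].
\end{equation}

Let $\nu$ be the norm of $F_2'$ on $\mathcal X$. From \eqref{o2} and \eqref{exp} with $s=1$,
\begin{equation}\label{i2}
\gamma:=M_2(\bar u_1)-|\mu|F_2(\bar u_1)+F_2'[\zeta]\ge-F_2'[e]\ge-\nu|e|_{\mathcal X}.
\end{equation}

\emph{Step 4: The multiplier.} The set $\Lambda=\{\lambda\in-\mathcal C:|\lambda|_{\mathcal X}\le\nu/c\}$ is convex and weakly compact, and it does not depend on $(\mu,\mathsf V)$. Take $\lambda=-\nu e/(c|e|_{\mathcal X})$ if $e\ne0$, and $\lambda=0$ otherwise. Then $\lambda\in\Lambda$, and \eqref{i1} and \eqref{i2} give $\gamma+\ell[\lambda]\ge0$.

Both $\gamma$ and $\ell$ are linear in $(\mu,\mathsf V)$, which ranges over a convex set. By the minimax theorem, a single $\lambda\in\Lambda$ satisfies $\gamma+\ell[\lambda]\ge0$ for all $(\mu,\mathsf V)$.

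Choose $\mathsf V=0$, and let $\mu$ be the unit mass at $u_2$. This gives
\[
J_2(\bar u_1,u_2)+J_1'(\bar u_1,u_2)[\lambda]\ge J_2(\bar u).
\]
Since $F_1'[\lambda]=0$, statement (i) follows from \eqref{LJ}.

By \eqref{foc} we have $\ip{\hat H_{1u_1}}\lambda\le0$. Its integral $F_1'[\lambda]$ is zero, so it vanishes a.e. Now choose $\mu=0$ and $\mathsf V=\pm\eta V$. By \eqref{Phi} and \eqref{sym},
\[
\bar\E\int_0^T\eta\big[\ip{\bar H_{2u_1}}{V(\bar u_1)}+\ip{\bar H_{1u_1}}{\nabla V(\bar u_1)\lambda}\big]dt=0
\]
for every bounded $\F^Y_t$-adapted $\eta$. This is \eqref{mult}. For the last assertion in (ii), cover the interior of $U_1$ by countably many closed balls contained in it, and use fields equal to a coordinate vector on such a ball.

\emph{Step 5: Pointwise conditions.} Fix $v_2\in\U_2$ such that $w=v_2-\bar u_2$ is bounded.

For (iii), take $u=(\bar u_1,\bar u_2+\varepsilon w)$. Then $(\Delta y)^*$ and $\Delta Z(T)$ are $O(\varepsilon)$ in every $L^r$, and $(\Delta q)^*+(\Delta Q)^*\to0$ in $L^{3/2}$. Divide \eqref{id} by $\varepsilon$. By (i), \eqref{dom} and dominated convergence,
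\begin{equation}\label{int1}
\bar\E\int_0^T\ip{\bar H_{2u_2}}wdt\ge0.
\end{equation}

For (iv), put $\mathcal D=H_2(t,\bar x,\bar u_1,v_2)-\bar H_2$, so that $|\mathcal D|\le C\Xi$. Divide $[0,T]$ into intervals $I$ of equal length $\varepsilon$. For each $I$, set
\[
u^I=(\bar u_1,\bar u_2+w1_I),\qquad a_I^2=\bar\E\int_I\big(1+|\bar q|^2+|\lambda|^2\big)dt\ge\varepsilon.
\]
The sum $\sum_Ia_I^2$ is finite and independent of $\varepsilon$, because $\lambda\in\mathcal X$ and $W$ is a $\bar\PP$-Brownian motion. Hence $\sum_I\sqrt\varepsilon\,a_I\le C$.

Since $\sigma$ is free of $u_2$, we have $(\Delta x)^*=O(\varepsilon)$ and $\Delta Z(T)=O(\sqrt\varepsilon)$ with all moments. Fix $r\in(1,3/2)$. By \eqref{e2} and \eqref{e3}, $\|(\Delta q)^*+(\Delta Q)^*\|_{L^r}\le Ca_I$. We estimate the terms in \eqref{id}, uniformly in $I$ as $\varepsilon\to0$.
\begin{itemize}
\item We have $\Delta H_2-\ip{\bar H_{2x}}{\Delta x}=\mathcal D1_I+\ip\rho{\Delta x}$, where $\rho\to0$ in measure and $|\rho|\le C\Xi(1+(\Delta x)^*)$. So the term with $\rho$ contributes $o(\varepsilon)$. The term with $\tilde\delta$ and the terminal term also contribute $o(\varepsilon)$.
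\item By \eqref{dom}, $\int_0^T(|\Delta f_1|+|\Delta f_2|)dt\le C\sqrt\varepsilon(\int_I\Xi_1^2dt)^{1/2}+O(\varepsilon)$, which is $o(\sqrt\varepsilon)$ with all moments. So the terms with $\Delta f_1$ and $\Delta f_2$ contribute $o(\sqrt\varepsilon)a_I$.
\item For some finite $s$, $\|\int_I\Xi\,dt\|_{L^r}\le\sqrt\varepsilon\|\Xi_21_I\|_r+\|\lambda1_I\|\,\|\Xi_11_I\|_s=o(1)a_I$. So replacing $\E^{u^I}$ by $\bar\E$ in front of $\int_I\mathcal D\,dt$ costs $o(\sqrt\varepsilon)a_I$.
\end{itemize}
By (i), it follows that $0\le\bar\E\int_I\mathcal D\,dt+o(1)\sqrt\varepsilon\,a_I$. Summing over $I$ and letting $\varepsilon\to0$ gives
\begin{equation}\label{int2}
\bar\E\int_0^T\mathcal D\,dt\ge0.
\end{equation}

Finally, take $v_2=a1_B+\bar u_21_{B^c}$ in \eqref{int1} and \eqref{int2}. Here $a$ runs through a countable dense subset of $U_2$, and $B$ is any progressive set on which $\bar u_2$ is bounded. Continuity in $a$ gives (iii) and (iv).
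\end{proof}

\begin{remark}
Compared with \cite{ZS20}, the equation for $\alpha$ contains the extra term $\ip\lambda{\bar H_{1u_1}}$. Its conditional mean given $\F_t^Y$ is zero by (ii), but it changes $\beta$, and through $\beta$ it changes $\varphi$. It measures the leader's influence on the follower's beliefs. The term $\tilde kh$ in $f_1$ is also absent from \cite{ZS20}.
\end{remark}

In the next two remarks, $b=\sigma=h=0$ and $G_1=G_2=0$.

\begin{remark}
The global conclusion depends on the asymmetry of information. Let $U_1=U_2=[-1,1]$, $l_1=\frac12(u_1-u_2)^2$ and $l_2=2u_1^2-u_2^2$. If the follower observed $\F_t$, then $(0,0)$ would be an equilibrium satisfying \eqref{QG}. But for no $\lambda$ is $L_\lambda(0,u_2)=-\E\int_0^T(u_2^2+\lambda u_2)dt$ minimal at $u_2=0$, as the controls $u_2\equiv\pm1$ show.

In our game, $(0,0)$ satisfies the first-order condition of \cite{ZS20} and is excluded by \eqref{global}. An optimal control is the sign of a component of $W(t)$, with cost $-T$.
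\end{remark}

\begin{remark}\label{rem:growth}
Strict convexity of the follower's cost cannot replace \eqref{QG}. Let $U_1=[-2,2]$, $U_2=[0,1]$, $l_2=u_1-u_2$ and $l_1=\frac14u_1^4-u_1u_2^2$, with $l_1$ modified outside $U_1$ to satisfy (A1) and (A2). The unique response is
\[
R(u_2)=\E[u_2^2|\F_t^Y]^{1/3}\ge\E[u_2|\F_t^Y],
\]
so $(0,0)$ is an equilibrium. For every $\lambda$, however, $L_\lambda(0,\varepsilon)=-\varepsilon T-\varepsilon^2\E\int_0^T\lambda\,dt<0$ for small $\varepsilon>0$. Also $\hat H_{2u_1}=1$. Thus both (i) and (ii) fail.
\end{remark}

We turn to sufficiency. For $u_1\in\U_1$ define
\[
\mathcal W(u_1)=\sup_{s\ge0,\ v_1\in\U_1}\ \inf_{u_2\in\U_2}L_{s(u_1-v_1)}(u_1,u_2).
\]
The inner infimum is the value of a fully observed control problem, and it does not involve $R$.

\begin{theorem}[Verification theorem]\label{thm:ver}
Let {\rm(A1)} and {\rm(A2)} hold, let $R$ be a response map, and let $\bar u_1=R(\bar u_2)$. If
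\begin{equation}\label{V}
\mathcal W(u_1)\ge J_2(\bar u)\qquad\text{for all }u_1\in\U_1,
\end{equation}
then $\bar u$ is an open-loop Stackelberg equilibrium. If $U_1,U_2$ are bounded and {\rm(C)} holds, then
\begin{equation}\label{dual}
\inf_{u_2\in\U_2}J_2(R(u_2),u_2)=\inf_{u_1\in\U_1}\mathcal W(u_1),
\end{equation}
so in that case \eqref{V} is also necessary.
\end{theorem}

\begin{proof}
If $u_1=R(u_2)$, then $J_1'(u)[u_1-v_1]\le0$ for all $v_1\in\U_1$. By \eqref{LJ}, $\mathcal W(R(u_2))\le J_2(R(u_2),u_2)$. This proves sufficiency and the inequality ``$\ge$'' in \eqref{dual}.

For the converse, let $j$ be the left side of \eqref{dual}, and fix $u_1\in\U_1$ and $\varepsilon>0$. By \eqref{e1}, \eqref{eb} and Young's inequality, there is $s>0$ such that
\[
J_2(u_1,u_2)\ge j-Cg(u_1,u_2)^{1/4}\ge j-\varepsilon-s\,g(u_1,u_2)\qquad\text{for all }u_2\in\U_2.
\]
Equivalently, $\sup_{v_1}L_{s(u_1-v_1)}(u_1,u_2)\ge j-\varepsilon$ for all $u_2$. The multipliers $s(u_1-v_1)$ are uniformly bounded. Hence Lemma \ref{lem:mix} gives, for every finite lottery,
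\[
\sup_{v_1\in\U_1}\sum_k\pi_kL_{s(u_1-v_1)}(u_1,u_2^k)\ge j-\varepsilon.
\]
The sum is affine in the lottery, and it is affine and continuous in $v_1$. The set $\U_1$ is convex and weakly compact in $\HH$. By the minimax theorem, one $v_1$ works for all lotteries, and in particular for all $u_2$. Thus $\mathcal W(u_1)\ge j-\varepsilon$.
\end{proof}

\section{An LQ Stackelberg game with an informative observation}

Let all dimensions be one, and take $T=2$, $x_0=0$, $U_1=U_2=\R$ and $G_1=G_2=0$. Let
\[
\begin{gathered}
dx=1_{[0,1]}(t)\,(u_2dt+dW),\qquad h=1_{(1,2]}(t)\tanh x,\\
l_1=\tfrac12(u_1-x)^2,\qquad l_2=u_1+\tfrac12u_2^2.
\end{gathered}
\]
The follower estimates the state, and the leader wants this estimate to be low. Conditions (A1) and (A2) hold, and $Z$ is not $\F^Y_t$-adapted at the equilibrium found below.

\subsection{The problem of the follower}

Neither $x$ nor $\PP^u$ depends on $u_1$. Hence $R(u_2)(t)=\E^u[x(t)|\F_t^Y]$, and \eqref{QG} holds with $c=1/2$. The moment condition in (A3) follows from Jensen's inequality and Lemma \ref{lem:est}.

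\subsection{The problem of the leader}

By the tower property, and since $W$ is a $\PP^u$-Brownian motion,
\[
J_2(R(u_2),u_2)=\E^u\int_0^2\big(x+\tfrac12u_2^2\big)dt=\E^u\int_0^2\big[(2-t)1_{[0,1]}u_2+\tfrac12u_2^2\big]dt.
\]
The unique equilibrium is therefore $\bar u_2=-(2-t)1_{[0,1]}$, $\bar u_1=\hat x$.

In Theorem \ref{thm:main} we have $\bar q=\bar Q=0$ and
\[
H_2=u_1+\tfrac12u_2^2+(\varphi u_2+\delta)1_{[0,1]}+\beta h+\lambda(u_1-x).
\]
Statement (ii) gives $\lambda=-1$. The generator of $\alpha$ is then $\bar x+\frac12\bar u_2^2$, which depends only on $W$. Hence $\beta=0$ and $\varphi=2-t$, and (iv) returns $\bar u_2$.

Now apply the equations of \cite{ZS20} to this game. We allow both martingale terms in each backward equation, so that they are solvable:
\[
\begin{aligned}
-d\alpha^0&=\big(\hat x+\tfrac12\bar u_2^2\big)dt-\tilde\beta^0dW-\beta^0d\bar W,&\alpha^0(2)&=0,\\
-d\varphi^0&=\big(1+\beta^0\bar h_x\big)dt-\delta^0dW-\tilde\delta^0d\bar W,&\varphi^0(2)&=0.
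\end{aligned}
\]
The maximum condition of \cite[Theorem 3.3]{ZS20} would read $\bar u_2+\varphi^0=0$ on $[0,1]$. Put $X=\bar x(1)$. For $t\le1$, It\^o's isometry gives
\begin{equation}\label{fail}
\begin{aligned}
\bar\E[\bar u_2(t)+\varphi^0(t)]&=\bar\E\int_1^2\beta^0(s)\tanh'(X)ds\\
&=\int_1^2\bar\E\big[\tanh'(X)\,(\bar W(s)-\bar W(1))\,\hat x(s)\big]ds.
\end{aligned}
\end{equation}
By Bayes' formula, $\hat x(s)=\psi(s,Y(s)-Y(1))$ for $s>1$, where
\[
\psi(s,a)=\frac{\E\big[X\exp\big(a\tanh X-\frac{s-1}2\tanh^2X\big)\big]}{\E\big[\exp\big(a\tanh X-\frac{s-1}2\tanh^2X\big)\big]}.
\]
The derivative $\psi_a$ is the covariance of $X$ and $\tanh X$ under a nondegenerate law, so it is positive. Moreover,
\[
Y(s)-Y(1)=(s-1)\tanh X+\bar W(s)-\bar W(1).
\]
Under $\bar\PP$, the increment $\bar W(s)-\bar W(1)$ is centered and independent of $X$. Given $X$, the estimate $\hat x(s)$ is a strictly increasing function of this increment. Hence \eqref{fail} is strictly positive, and the earlier condition fails at the unique equilibrium.

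This does not contradict \cite{ZS20} under its adaptedness assumption. It shows that the assumption cannot be removed without changing the adjoint equations.

\section{Concluding remarks}

The noise that the follower does not see lets the leader randomize privately. Under (A1)--(A3), this turns her necessary condition into a global minimum principle, valid when the observation depends on the state and on both controls. With bounded domains and (C), it also gives the exact dual formula \eqref{dual}.

Some questions remain. We have not proved that the leader's infimum is attained, and our estimates require a bounded observation drift. When $U_2$ is nonconvex and $\sigma$ depends on $u_2$, the global condition \eqref{global} holds, but we have not derived its pointwise form, which should involve second-order adjoint processes. Equilibria at which the follower has several optimal responses lie outside (A3).

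\begin{thebibliography}{99}\small

\bibitem{AKRRW83} R. J. Aumann, Y. Katznelson, R. Radner, R. W. Rosenthal, B. Weiss, Approximate purification of mixed strategies. \emph{Math. Oper. Res.}, 8, 327--341, 1983.

\bibitem{BCS15} A. Bensoussan, S. Chen, S. P. Sethi, The maximum principle for global solutions of stochastic Stackelberg differential games. \emph{SIAM J. Control Optim.}, 53, 1956--1981, 2015.

\bibitem{BS00} J. F. Bonnans, A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{BDHPS03} P. Briand, B. Delyon, Y. Hu, E. Pardoux, L. Stoica, $L^p$ solutions of backward stochastic differential equations. \emph{Stochastic Process. Appl.}, 108, 109--129, 2003.

\bibitem{BLM17} R. Buckdahn, J. Li, J. Ma, A mean-field stochastic control problem with partial observations. \emph{Ann. Appl. Probab.}, 27, 3201--3245, 2017.

\bibitem{CR09} P. Cardaliaguet, C. Rainer, Stochastic differential games with asymmetric information. \emph{Appl. Math. Optim.}, 59, 1--36, 2009.

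\bibitem{CS06} V. Conitzer, T. Sandholm, Computing the optimal strategy to commit to. \emph{Proc. 7th ACM Conference on Electronic Commerce}, 82--90, 2006.

\bibitem{DPT22} M. F. Djete, D. Possama\"i, X. Tan, McKean--Vlasov optimal control: limit theory and equivalence between different formulations. \emph{Math. Oper. Res.}, 47, 2022.

\bibitem{Fan53} K. Fan, Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA}, 39, 42--47, 1953.

\bibitem{KCW23} A. Kolotilin, R. Corrao, A. Wolitzky, Persuasion and matching: optimal productive transport. arXiv:2311.02889.

\bibitem{LZZ26} J. Li, J. Zhang, Z. Zhu, Stackelberg games with a robust leader. arXiv:2607.21890.

\bibitem{LT95} X. Li, S. Tang, General necessary conditions for partially observed optimal stochastic controls. \emph{J. Appl. Probab.}, 32, 1118--1137, 1995.

\bibitem{LHSZ24} Y. Li, Y. Hu, J. Shi, Y. Zheng, A linear-quadratic partially observed Stackelberg stochastic differential game with multiple followers and its application to multi-agent formation control. arXiv:2412.07159.

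\bibitem{LFCM19} Z. Li, M. Fu, Q. Cai, W. Meng, Leader-follower stochastic differential games under partial observation. \emph{Proc. 38th Chinese Control Conference}, 2019.

\bibitem{LMFZ22} Z. Li, D. Marelli, M. Fu, H. Zhang, LQG differential Stackelberg game under nested observation information pattern. arXiv:2206.02699.

\bibitem{LS26} J. Lin, J. Shi, A partially observed stochastic linear Stackelberg differential game with Poisson jumps under mean-variance criteria. arXiv:2601.17362.

\bibitem{SWX16} J. Shi, G. Wang, J. Xiong, Leader-follower stochastic differential game with asymmetric information and applications. \emph{Automatica}, 63, 60--73, 2016.

\bibitem{Yong02} J. Yong, A leader-follower stochastic linear quadratic differential game. \emph{SIAM J. Control Optim.}, 41, 1015--1041, 2002.

\bibitem{ZS20} Y. Zheng, J. Shi, Stackelberg stochastic differential game with asymmetric noisy observations. arXiv:2007.05813.

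\bibitem{ZS20b} Y. Zheng, J. Shi, A linear quadratic partially observed Stackelberg stochastic differential game with applications. arXiv:2010.13961.

\end{thebibliography}
\end{document}
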